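\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\act}{\mathit{Act}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Str}{\mathrm{Str}}
\newcommand{\PP}{P_\pi}

\begin{document}

\title{Value Functions as Exact Supermartingale Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Supermartingale certificates reduce $\omega$-regular properties of stochastic
systems to one-step inequalities. Value functions from reinforcement learning
are known to supply such certificates for policies that succeed almost surely
and obey a uniform bound on their expected waiting time. We remove both
assumptions. For every policy on every measurable state space, a series of value
functions, whose rewards depend only on the specification and a discount factor,
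yields a certificate for the exact probability of satisfaction. The proof rule
behind this result is a weighted form of Streett supermartingales, which we show
to be sound and exactly complete. Earlier real-valued rules for quantitative
$\omega$-regular verification are complete only up to an arbitrarily small loss,
even on countable state spaces. We also show that, once the state carries one
integer register, the value functions of every almost-surely satisfying policy
form a bounded Streett supermartingale in the ordinary sense. For recurrence
properties, this certificate tolerates estimation errors of a quarter of the
one-step penalty. Finally, we prove that the uniform bound is necessary for a
bounded certificate on the original state space.
\end{abstract}

\section{Introduction}

A supermartingale certificate is a function of the state whose expected change
over one transition proves a property of infinite runs. Such certificates are
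available for termination~\cite{CS13} and, through Streett supermartingales, for
all $\omega$-regular properties, including linear temporal logic
(LTL)~\cite{AGR24,AGR25,HMSZ25,KU26}. Two questions determine the reach of this
method: whether every true claim has a certificate, and how a certificate can be
obtained.

Abate, Contro, Giacobbe, Mart\'inez-Su\~n\'e and Roy~\cite{ACGMR26} addressed the
second question with reinforcement learning (RL). For a Streett pair $(A,B)$,
they gave two rewards under which the value function of a policy is, up to an
affine map, a Streett supermartingale. Both theorems need the expected number of
visits to $A$ before the next visit to $B$ to be bounded uniformly over an
invariant. This is restrictive on unbounded spaces. It fails for the stable
system $x_{t+1}=x_t/2+w_t$ with Gaussian noise and the specification
$\mathsf{GF}(|x|\le 1)$, since every invariant contains arbitrarily distant
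states. It also excludes every policy that succeeds with probability below one.

For the first question, the almost-sure case is now settled. Abate, Giacobbe,
Ichtchenko and Roy~\cite{AGIR26} gave complete real-valued certificates on
countable spaces, and later work covers general spaces~\cite{LMSS26,KMMS26}. The
quantitative rules of this line of work bound the probability of leaving an
invariant. They can approach the satisfaction probability, but in general they
cannot attain it.

We answer both questions with one construction, which places no assumption on the
policy.

\begin{description}
\item[\textbf{Theory}] We introduce weighted Streett supermartingales and prove
that a series of value functions always yields one that certifies the exact
satisfaction probability (Theorem~\ref{thm:series}). For $m$ Streett pairs, this
gives a sound and exactly complete rule with $m+1$ real-valued functions of the
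state (Corollary~\ref{cor:complete}). With one integer register, no summation is
needed, the certificate is bounded, and in the almost-sure case it obeys the very
rule used in~\cite{ACGMR26}, with $\varepsilon=1/2$ (Theorem~\ref{thm:timer}). We
also give an explicit tolerance for estimation error
(Corollary~\ref{cor:approx}).

\item[\textbf{Tightness}] We show that the uniform bound of~\cite{ACGMR26} holds
precisely when a bounded almost-sure certificate exists on the original state
space, and that the condition on the ratio of rewards imposed there is redundant
(Proposition~\ref{prop:bounded}). We show that the discount factors in our series
must depend on the system (Proposition~\ref{prop:rate}), and that rules based on
invariants cannot be exact (Proposition~\ref{prop:inexact}).
\end{description}

\section{Quantitative $\omega$-Regular Verification with Supermartingales}
\label{sec:background}

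\begin{definition}[Markov decision process]
A \emph{Markov decision process (MDP)} $\mathcal M=(S,\act,P,\mu)$ consists of
arbitrary measurable spaces $S$ of states and $\act$ of actions, a stochastic
kernel $P$ from $S\times\act$ to $S$, and an initial distribution $\mu$ on $S$. A
\emph{policy} $\pi$ is a stochastic kernel from $S$ to $\act$.
\end{definition}

All sets and functions below are measurable. A policy turns $\mathcal M$ into a
Markov chain $(S_t)_{t\ge0}$. We write $\Prob_s$ and $\E_s$ for probability and
expectation when $S_0=s$, and $\Prob_\mu$ when $S_0\sim\mu$. We set
$\PP f(s):=\E_s[f(S_1)]$ and $\tau_U:=\inf\{t\ge0:S_t\in U\}$. A set $I$ is
\emph{absorbing} if $\Prob_s(S_1\in I)=1$ for all $s\in I$, and it is a
\emph{supporting invariant} if moreover $\mu(I)=1$. Since $S$ is arbitrary,
policies with memory are covered by including the memory in the state.

For a \emph{Streett pair} $(A,B)$ of subsets of $S$, let $\Str(A,B)$ be the event
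that $A$ is visited finitely often or $B$ is visited infinitely often. Replacing
$A$ by $A\setminus B$ does not change this event, so \emph{we assume throughout
that $A\cap B=\emptyset$}. We fix pairs $(A_1,B_1),\dots,(A_m,B_m)$ and write
\[
\Phi:=\bigcap_{i=1}^m\Str(A_i,B_i),\qquad p(s):=\Prob_s(\Phi).
\]
Every $\omega$-regular specification takes this form on the product of a labelled
MDP with a deterministic Streett automaton (DSA)~\cite{GTW02,AGR24}. When
discussing one of the $m$ pairs, we omit its index.

\begin{definition}[Streett supermartingale~\cite{AGR24,KU26}]
\label{def:ssm}
Let $I$ be a supporting invariant. A function $W:I\to[0,\infty)$ is a
\emph{Streett supermartingale} for $(A,B)$ if, for some constant $\varepsilon>0$,
\[
\PP W\le W-\varepsilon\ \text{ on } I\cap A,
\qquad
\PP W\le W\ \text{ on } I\setminus(A\cup B).
\]
\end{definition}

This is the generalised form of Kura and Unno~\cite{KU26}, which is the one used
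in~\cite{ACGMR26}. We extend it in two ways. The invariant becomes a function
with values in $[0,1]$, which scales the required decrease. The decrease may also
shrink as the certificate grows, as in the antitone ranking functions for
termination of Kenyon-Roberts and Ong~\cite{KO21}.

\begin{definition}[Weighted Streett supermartingale]
\label{def:wssm}
A \emph{weight} is a function $g:S\to[0,1]$ with $\PP g\ge g$. A \emph{rate} is a
non-increasing function $\varepsilon:[0,\infty)\to(0,\infty)$. A function
$W:S\to[0,\infty)$ is a \emph{$g$-weighted Streett supermartingale} for $(A,B)$
with rate $\varepsilon$ if, at every state $s$ with $g(s)>0$,
\begin{align}
s\in A&\implies
\PP W(s)\le W(s)-g(s)\,\varepsilon\bigl(W(s)/g(s)\bigr),
\label{eq:decrease}\\
s\notin A\cup B&\implies \PP W(s)\le W(s).
\label{eq:nonincrease}
\end{align}
\end{definition}

The indicator $\one_I$ is a weight exactly when $I$ is absorbing.
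Definition~\ref{def:ssm} is therefore the case of an indicator weight and a
constant rate, with $W$ extended by zero outside $I$. Soundness rests on the
following lemma. The proofs of all lemmas are in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:sound}
Let $g$ be a weight, let $G:=\{\inf_{t\ge0}g(S_t)>0\}$, and let $s\in S$.
\begin{enumerate}
\item[(a)] $\Prob_s(G)\ge g(s)$.
\item[(b)] If $(A,B)$ has a $g$-weighted Streett supermartingale, then
$\Prob_s(G\setminus\Str(A,B))=0$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Soundness]
\label{prop:sound}
Let $g$ be a weight such that every pair $(A_i,B_i)$ has a $g$-weighted Streett
supermartingale. Then $p\ge g$, and hence $\Prob_\mu(\Phi)\ge\int g\,d\mu$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:sound}(b), $\Prob_s(G\setminus\Phi)=0$. Hence
$p(s)\ge\Prob_s(G)\ge g(s)$ by Lemma~\ref{lem:sound}(a). \qed
\end{proof}

\section{Value Functions as Exact Certificates}
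\label{sec:main}

We use one reward design, parametrised by its discount factor, and derive two
certificates from it. The first adds up the value functions for a sequence of
discount factors. The second keeps the current discount factor in a register. We
start with the design and the lemmas on which the theorems depend.

\begin{definition}[Reward design and value function]
\label{def:reward}
For a pair $(A,B)$ and $\gamma\in(0,1)$, the reward and the state-dependent
discount factor are
\[
r_\gamma(s):=-(1-\gamma)\,\one_A(s),
\qquad
\Gamma_\gamma(s):=
\begin{cases}
\gamma,& s\in A,\\
0,& s\in B,\\
1,&\text{otherwise.}
\end{cases}
\]
The corresponding value function of $\pi$ is
\[
V^\pi_\gamma(s):=\E_s\Biggl[\sum_{t=0}^\infty
r_\gamma(S_t)\prod_{j<t}\Gamma_\gamma(S_j)\Biggr].
\]
\end{definition}

Thus a visit to $A$ is penalised and discounted, and a visit to $B$ ends the
episode. The return depends only on the count
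\[
N:=\bigl|\{t<\tau_B:S_t\in A\}\bigr|\in\mathbb N\cup\{\infty\},
\]
which is denoted by $\mathrm{step}^{(A,B)}$ in~\cite{KU26,ACGMR26}. We use the
convention $\gamma^\infty=0$ for $\gamma<1$.

\begin{lemma}
\label{lem:value}
For $\gamma\in(0,1)$ we have $V^\pi_\gamma(s)=\E_s[\gamma^N]-1$. This is
non-decreasing in $\gamma$, with limit
\[
V^\pi_1(s):=\lim_{\gamma\uparrow1}V^\pi_\gamma(s)=-\Prob_s(N=\infty).
\]
Moreover, $\PP p=p$ and $p\le 1+V^\pi_1$. If $V^\pi_{1,i}$ denotes the limit for
the $i$-th pair, then $p=\lim_{t\to\infty}\PP^t\prod_{i=1}^m(1+V^\pi_{1,i})$
pointwise.
\end{lemma}

For $\gamma\in(0,1]$ we abbreviate
\[
u_\gamma:=1+V^\pi_\gamma,\qquad
D_\gamma:=V^\pi_1-V^\pi_\gamma=u_1-u_\gamma .
\]
By Lemma~\ref{lem:value}, $0\le D_\gamma\le u_1\le1$, and $D_\gamma$ decreases
pointwise to $0$ as $\gamma\uparrow1$. This holds whether or not the policy
satisfies the specification. The next lemma computes the expected one-step change
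of $D_\gamma$.

\begin{lemma}
\label{lem:drift}
Let $\gamma\in(0,1]$. Then $u_\gamma=\gamma\PP u_\gamma$ on $A$, and
$u_\gamma=\PP u_\gamma$ outside $A\cup B$. Consequently,
\[
\forall s\notin B:\quad
D_\gamma(s)-\PP D_\gamma(s)=\frac{1-\gamma}{\gamma}\,u_\gamma(s)\,\one_A(s).
\]
\end{lemma}

A \emph{schedule} is a sequence $0<\gamma_1<\gamma_2<\cdots$ converging to $1$.
If it converges fast enough, the functions $D_{\gamma_k}$ have a finite sum.

\begin{lemma}
\label{lem:schedule}
Let $\nu:=\sum_{t\ge0}2^{-t-1}\,\Prob_\mu(S_t\in\cdot\,)$.
\begin{enumerate}
\item[(a)] There is a schedule with $\int D_{\gamma_k}\,d\nu\le2^{-k}$ for every
$k$ and every pair. For any such schedule, there is a supporting invariant $I$ on
which $\sum_kD_{\gamma_k}<\infty$ for every pair.
\item[(b)] Suppose that $S$ is countable, or that $S$ is a $\sigma$-compact
metric space and $\PP$ maps bounded Borel functions to continuous functions. Then
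there is a schedule, independent of $\mu$, for which these sums are finite on all
of $S$.
\end{enumerate}
\end{lemma}

We can now state our first result. By Lemma~\ref{lem:schedule}, the choices that
it calls for are possible for every MDP and every policy.

\begin{theorem}
\label{thm:series}
Let $\mathcal M$ be an MDP, let $\pi$ be any policy, and let $\Phi$ be given by
$m$ Streett pairs. Choose:
\begin{enumerate}
\item \textbf{Reward:} for each pair, the design of Definition~\ref{def:reward}.
\item \textbf{Schedule and invariant:} a schedule $(\gamma_k)$ and a supporting
invariant $I$ such that $\sum_kD_{\gamma_k}<\infty$ on $I$ for each pair.
\end{enumerate}
Then $g:=\one_I\,p$ is a weight with $\int g\,d\mu=\Prob_\mu(\Phi)$ and, for each
pair,
\[
W(s):=
\begin{cases}
\sum_{k\ge1}\bigl(V^\pi_1(s)-V^\pi_{\gamma_k}(s)\bigr),& s\in I,\\
0,& s\notin I,
\end{cases}
\]
is a $g$-weighted Streett supermartingale with rate
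$\varepsilon(x):=\tfrac12\bigl(1-\gamma_{\lfloor2x\rfloor+1}\bigr)$.

If $\Prob_\mu(\Phi)=1$, then $I$ can be chosen so that $g=\one_I$ and
$W=-\sum_kV^\pi_{\gamma_k}$ on $I$.
\end{theorem}

A single function $D_\gamma$ decreases in proportion to $\E_s[\gamma^N]$, which
is negligible at states where $N$ is typically much larger than $1/(1-\gamma)$.
The series has a term for every time scale. Its value at a state bounds the index
of a term whose time scale is long enough for that state, and this is what
produces a rate.

\begin{proof}[Theorem~\ref{thm:series}]
The function $W$ is nonnegative and finite by the choice of $I$, and
$\varepsilon$ is positive and non-increasing. We check the remaining requirements
of Definition~\ref{def:wssm}.

\paragraph{Weight.}
Since $I$ is absorbing, Lemma~\ref{lem:value} gives $\PP g=\PP p=p=g$ on $I$.
Outside $I$ we have $g=0\le\PP g$. Since $\mu(I)=1$, we obtain
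$\int g\,d\mu=\int p\,d\mu=\Prob_\mu(\Phi)$.

\paragraph{Condition~\eqref{eq:nonincrease}.}
Fix $s\notin B$ with $g(s)>0$, so that $s\in I$. As $I$ is absorbing, monotone
convergence gives $\PP W(s)=\sum_k\PP D_{\gamma_k}(s)$. By Lemma~\ref{lem:drift},
this series is dominated termwise by the convergent series $W(s)$, and
\begin{equation}
\label{eq:series-drift}
W(s)-\PP W(s)=\one_A(s)\sum_{k\ge1}\frac{1-\gamma_k}{\gamma_k}\,u_{\gamma_k}(s).
\end{equation}
For $s\notin A$ the right-hand side vanishes, which
proves~\eqref{eq:nonincrease}.

\paragraph{Condition~\eqref{eq:decrease}.}
Now let $s\in A$ with $g(s)>0$, and put $k:=\lfloor2W(s)/g(s)\rfloor+1$. The
terms $D_{\gamma_j}(s)$ are nonnegative and non-increasing in $j$, so
$k\,D_{\gamma_k}(s)\le W(s)$. Since $k>2W(s)/g(s)$, it follows that
$D_{\gamma_k}(s)\le g(s)/2$. Lemma~\ref{lem:value} gives $u_1(s)\ge p(s)=g(s)$,
and therefore
\[
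u_{\gamma_k}(s)=u_1(s)-D_{\gamma_k}(s)\ge g(s)/2 .
\]
All terms in~\eqref{eq:series-drift} are nonnegative. Keeping only the $k$-th,
\[
W(s)-\PP W(s)\ge(1-\gamma_k)\,\frac{g(s)}2
=g(s)\,\varepsilon\bigl(W(s)/g(s)\bigr).
\]

\paragraph{Almost-sure case.}
The set $\{p=1\}$ is absorbing, because $\PP p=p\le1$. If $\Prob_\mu(\Phi)=1$, it
has $\mu$-measure one, so we may replace $I$ by $I\cap\{p=1\}$. Then $g=\one_I$,
and $p\le1+V^\pi_1\le 1$ forces $V^\pi_1=0$ on $I$. \qed
\end{proof}

Applying Proposition~\ref{prop:sound}, Lemma~\ref{lem:schedule} and
Theorem~\ref{thm:series} to the product with a DSA characterises quantitative
satisfaction.

\begin{corollary}[Exact completeness]
\label{cor:complete}
Let $\varphi$ be an $\omega$-regular specification, let $\pi$ be a policy on the
product of a labelled MDP with a DSA for $\varphi$, and let $\mu$ be the initial
distribution of the product. For every $\lambda\in[0,1]$, the following are
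equivalent.
\begin{enumerate}
\item Under $\pi$, the specification $\varphi$ holds with probability at least
$\lambda$.
\item There are a weight $g$ with $\int g\,d\mu\ge\lambda$ and a $g$-weighted
Streett supermartingale for each pair of the product.
\end{enumerate}
\end{corollary}

The threshold $\lambda$ may equal the satisfaction probability. Exact upper
bounds follow by applying the corollary to $\neg\varphi$.

\begin{example}
\label{ex:walk}
Let $S=\mathbb R$ and $\alpha\in[\frac12,1)$. From $x>0$ the chain moves to $x+1$
with probability $\alpha$ and to $x-1$ otherwise. States $x\le0$ are fixed. The
specification $\mathsf F(x\le0)$ corresponds to $A=(0,\infty)$ and
$B=(-\infty,0]$.

For $x>0$ put $n:=\lceil x\rceil$. The count $N$ is a sum of $n$ independent
times to descend by one, so $u_\gamma(x)=\ell^n$, where $\ell$ is the unique root
in $(0,1)$ of $\ell=\gamma(1-\alpha+\alpha\ell^2)$. Let
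$\beta:=(1-\alpha)/\alpha$ and $z_k:=1-2^{-k}$. For the schedule
$\gamma_k:=((1-\alpha)z_k+\alpha/z_k)^{-1}$ this root is $\beta z_k$, and so
$p(x)=u_1(x)=\beta^n$. Theorem~\ref{thm:series} applies with $I=\mathbb R$ and
gives, for $x>0$,
\[
g(x)=\beta^n,\qquad
W(x)=\beta^n\sum_{k\ge1}\bigl(1-z_k^n\bigr)\le\beta^n\,(2+\log_2n),
\]
where we used $1-z_k^n\le\min\{1,n2^{-k}\}$. For $\alpha=\frac12$ this proves
almost-sure satisfaction. Here $\E_x[N]=\infty$, so no Streett supermartingale
exists on any invariant containing $x$~\cite[Theorem~3.6]{KU26}. For
$\alpha>\frac12$ it certifies the exact probability $\beta^n$. \qed
\end{example}

We turn to our second certificate, which is bounded and has a constant rate. It
uses a register that acts as a timer: the register counts visits to $A$ and
expires after a geometrically distributed number of them. It observes the system
without affecting the policy or the dynamics.

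\begin{definition}[Timed chain]
\label{def:timer}
Fix a pair $(A,B)$, a schedule $(\gamma_k)$ and a \emph{reload map}
$\kappa:S\to\{1,2,\dots\}$. Let $U_0,U_1,\dots$ be uniform on $[0,1]$,
independent of each other and of $(S_t)$. The \emph{timed chain} $(S_t,K_t)$ on
$S\times\mathbb N$ has initial distribution $\mu\otimes\delta_0$ and update
\[
K_{t+1}:=
\begin{cases}
\kappa(S_{t+1}),& K_t=0,\\
0,& K_t\ge1,\ S_t\in A\text{ and }U_t>\gamma_{K_t},\\
K_t,&\text{otherwise.}
\end{cases}
\]
Its Streett pair is $\tilde A:=(S\setminus B)\times\{0\}$,
$\tilde B:=B\times\mathbb N$, and its one-step expectation operator is denoted by
$\tilde P_\pi$.
\end{definition}

\begin{lemma}
\label{lem:timer}
For every schedule, reload map and starting state, the events $\Str(A,B)$ and
$\Str(\tilde A,\tilde B)$ coincide almost surely.
\end{lemma}

A weight $g$ on $S$ is also a weight on the timed chain, as a function of the
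first coordinate. The event $G$ of Lemma~\ref{lem:sound} depends only on $(S_t)$.
By Lemmas~\ref{lem:sound}(b) and~\ref{lem:timer}, a $g$-weighted Streett
supermartingale for $(\tilde A,\tilde B)$ thus gives
$\Prob_s(G\setminus\Str(A,B))=0$. Hence Proposition~\ref{prop:sound} remains
valid when each pair is certified on its own timed chain, whatever the reload
maps are.

\begin{theorem}
\label{thm:timer}
Let $\mathcal M$ be an MDP, let $\pi$ be any policy, and let $(A,B)$ be one of
the pairs of $\Phi$. Choose:
\begin{enumerate}
\item \textbf{Reward:} the design of Definition~\ref{def:reward}.
\item \textbf{Schedule:} any schedule, for instance $\gamma_k=1-2^{-k}$.
\item \textbf{Reload map:}
$\kappa(s):=\min\{k\ge1:D_{\gamma_k}(s)\le u_1(s)/2\}$.
\end{enumerate}
Then $\kappa$ is finite everywhere, and
\[
W(s,k):=
\begin{cases}
V^\pi_1(s)-V^\pi_{\gamma_k}(s),& k\ge1,\\
V^\pi_1(s)+1,& k=0,
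\end{cases}
\]
is a $p$-weighted Streett supermartingale for $(\tilde A,\tilde B)$, with values
in $[0,1]$ and constant rate $\frac12$.

If $\Prob_\mu(\Phi)=1$, then $W$ is a Streett supermartingale in the sense of
Definition~\ref{def:ssm}, with $\varepsilon=\frac12$ and supporting invariant
$\{p=1\}\times\mathbb N$. On this invariant, $W(s,0)=1$ and
$W(s,k)=-V^\pi_{\gamma_k}(s)$ for $k\ge1$.
\end{theorem}

The timer replaces many visits to $A$ by one expiry. The reload map chooses a
duration long enough that, under a satisfying policy, the timer expires before
the next visit to $B$ with probability at most one half.

\begin{proof}[Theorem~\ref{thm:timer}]
By Lemma~\ref{lem:value}, $p$ is a weight, and both $W(s,0)=u_1(s)$ and
$W(s,k)=D_{\gamma_k}(s)$ lie in $[0,1]$.

\paragraph{Finiteness of $\kappa$.}
If $u_1(s)>0$, then $\kappa(s)$ is finite because $D_{\gamma_k}(s)\to0$. If
$u_1(s)=0$, then $D_{\gamma_1}(s)=0$ and $\kappa(s)=1$.

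\paragraph{Condition~\eqref{eq:decrease}.}
Let $(s,0)\in\tilde A$. Since $s\notin B$, Lemma~\ref{lem:drift} gives
$\PP u_1(s)=u_1(s)$. By the choice of $\kappa$ and the inequality $p\le u_1$,
\[
\tilde P_\pi W(s,0)=\E_s\bigl[W(S_1,\kappa(S_1))\bigr]
\le\tfrac12\PP u_1(s)=\tfrac12u_1(s)\le W(s,0)-\tfrac12p(s).
\]

\paragraph{Condition~\eqref{eq:nonincrease}.}
Let $(s,k)\notin\tilde A\cup\tilde B$, so that $s\notin B$ and $k\ge1$, and write
$\gamma:=\gamma_k$. If $s\notin A$, the register is unchanged, and
Lemma~\ref{lem:drift} gives
$\tilde P_\pi W(s,k)=\PP D_\gamma(s)=W(s,k)$. If $s\in A$, the same lemma gives
\begin{align*}
\tilde P_\pi W(s,k)&=\gamma\PP D_\gamma(s)+(1-\gamma)\PP u_1(s)\\
&=\PP u_1(s)-\gamma\PP u_\gamma(s)=u_1(s)-u_\gamma(s)=W(s,k).
\end{align*}

\paragraph{Almost-sure case.}
As in the proof of Theorem~\ref{thm:series}, $\{p=1\}$ is a supporting invariant
on which $V^\pi_1=0$. On $\{p=1\}\times\mathbb N$, the two conditions just proved
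are those of Definition~\ref{def:ssm} with $\varepsilon=\frac12$. \qed
\end{proof}

Part of the margin $\frac12$ can be spent on errors in the value functions.

\begin{corollary}[Estimated value functions]
\label{cor:approx}
Let $I$ be a supporting invariant on which $p=1$, and let $(\gamma_k)$ be any
schedule. Assume that the functions $\hat V_k:I\to\mathbb R$, $k\ge1$, satisfy:
\begin{enumerate}
\item \textbf{Accuracy:} $|\hat V_k-V^\pi_{\gamma_k}|\le(1-\gamma_k)/4$ on $I$.
\item \textbf{Unrewarded states:} $\PP\hat V_k\ge\hat V_k$ on
$I\setminus(A\cup B)$. This is vacuous for the recurrence of $B$, where
$A=S\setminus B$.
\end{enumerate}
Let $\kappa(s):=\min\{k:\hat V_k(s)\ge-\frac14\}$ on $I$ and $\kappa:=1$
elsewhere. Define $\hat W(s,0):=1$ and $\hat W(s,k):=\frac12-\hat V_k(s)$ for
$k\ge1$. Then $\hat W$ is a Streett supermartingale for $(\tilde A,\tilde B)$ on
$I\times\mathbb N$, with $\varepsilon=\frac14$.
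\end{corollary}

\begin{proof}
On $I$ we have $\hat V_k\to V^\pi_1=0$, so $\kappa$ is finite, and
$\hat V_k\le\frac14$, so $\hat W\ge0$. Let $s\in I\setminus B$. The choice of
$\kappa$ gives $\tilde P_\pi\hat W(s,0)\le\frac34=\hat W(s,0)-\frac14$. For
$k\ge1$ and $s\notin A$, non-increase is the second hypothesis. For $k\ge1$ and
$s\in A$, write $\gamma:=\gamma_k$ and $e:=(1-\gamma)/4$. Lemma~\ref{lem:drift}
gives $V^\pi_\gamma(s)=-(1-\gamma)+\gamma\PP V^\pi_\gamma(s)$, whence
\begin{align*}
\tilde P_\pi\hat W(s,k)
&=(1-\gamma)+\tfrac\gamma2-\gamma\PP\hat V_k(s)
\le\tfrac\gamma2-V^\pi_\gamma(s)+e\\
&\le\tfrac\gamma2-\hat V_k(s)+2e=\hat W(s,k).
\end{align*}
This is the remaining case of non-increase. \qed
\end{proof}

\begin{example}
Take the chain and the schedule of Example~\ref{ex:walk}. For $x>0$,
Theorem~\ref{thm:timer} gives $W(x,0)=\beta^n$ and $W(x,k)=\beta^n(1-z_k^n)$. The
reload value is the least $k$ with $z_k^n\ge\frac12$, which is at most
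$1+\lceil\log_2n\rceil$. For $\alpha=\frac12$ we obtain an ordinary Streett
supermartingale with values in $[0,1]$, although the expected time to reach $B$
is infinite. \qed
\end{example}

\section{Tightness Analysis}
\label{sec:tight}

Our certificates depart from those of~\cite{ACGMR26} by using a series or a
register, by adapting to the system, and by carrying a weight. In this section we
examine each departure in turn.

\paragraph{Bounded certificates.}
A value function is bounded whenever its reward is bounded and every rewarded
step is discounted by a fixed $\gamma<1$. So is any finite affine combination of
such functions. The next result shows that, on the original state space, these
cannot give almost-sure certificates beyond the hypothesis
of~\cite[Theorem~2]{ACGMR26}, which is item~(i) below. Item~(iii) is the
conclusion of that theorem, without its lower bound on $r_B/r_A$.

\begin{proposition}
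\label{prop:bounded}
For a pair $(A,B)$ and a supporting invariant $I$, the following are equivalent.
\begin{enumerate}
\item[(i)] $H:=\sup_{s\in I}\E_s[N]<\infty$.
\item[(ii)] For every $\gamma\in(0,1)$, $-V^\pi_\gamma$ is a Streett
supermartingale on $I$.
\item[(iii)] For all $\gamma\in(0,1)$, $r_A>0$ and $r_B\ge0$, the function
$\frac{r_B}{1-\gamma}-V$ is a Streett supermartingale on $I$. Here $V$ is the
value function for the reward $r_B\one_B-r_A\one_A$, with discount $\gamma$ on
$A\cup B$ and $1$ elsewhere.
\item[(iv)] There is a bounded $\one_I$-weighted Streett supermartingale.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (i). Jensen's inequality gives $u_\gamma\ge\gamma^H$ on $I$. By
Lemma~\ref{lem:drift}, the nonnegative function $-V^\pi_\gamma=1-u_\gamma$ is
unchanged in expectation outside $A\cup B$, and it decreases by
$(1-\gamma)u_\gamma/\gamma\ge(1-\gamma)\gamma^{H-1}$ on $I\cap A$. This
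proves~(ii).

The return in (iii) is $\sum_{n\ge0}\gamma^nR_n$, where $R_n$ is the reward at
the $(n+1)$-th visit to $A\cup B$, or $0$ if there is no such visit. We have
$-r_A\le R_n\le r_B$ for all $n$, and $R_N\ge0$ when $N<\infty$. Hence
\[
-\frac{r_A}{1-\gamma}+r_A\,u_\gamma\le V\le\frac{r_B}{1-\gamma}.
\]
Outside $A\cup B$ we have $V=\PP V$. On $I\cap A$ we have $V=-r_A+\gamma\PP V$,
so
\[
\PP V-V=\frac{r_A+(1-\gamma)V}{\gamma}\ge r_A(1-\gamma)\gamma^{H-1}.
\]
This proves (iii).

Each of (ii) and (iii) implies (iv), because the functions there are bounded.
Finally, let $W\le M$ be as in (iv), with rate $\varepsilon$, and let $s\in I$.
Summing~\eqref{eq:decrease} and~\eqref{eq:nonincrease} along the chain gives
\[
\varepsilon(M)\,\E_s\Bigl[\sum_{j<t\wedge\tau_B}\one_A(S_j)\Bigr]\le W(s)\le M .
\]
Letting $t\to\infty$ yields $H\le M/\varepsilon(M)$. \qed
\end{proof}

\paragraph{Dependence on the system.}
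The rate in Theorem~\ref{thm:series} is determined by the schedule. We show that
no rate serves all systems, even if one only asks for a positive lower bound.

\begin{proposition}
\label{prop:rate}
There are a Markov chain on a Borel subset of $\mathbb R^2$ and a Streett pair
with $p\equiv1$ that have the following property. For every rate $\varepsilon$
there is a nonempty countable absorbing set $C$ such that, for the chain
restricted to $C$, a $g$-weighted Streett supermartingale with rate $\varepsilon$
exists only if $g\equiv0$.
\end{proposition}

\begin{proof}
The states are the pairs $(x,n)$ with $x\in(0,1)$ irrational and $n\ge-1$ an
integer. Let $a_1(x),a_2(x),\dots$ be the continued fraction digits of $x$. They
are Borel functions of $x$, and every sequence of positive integers occurs. For
$n\ge0$, the state $(x,n)$ moves to $(x,n-1)$. From $(x,-1)$, the chain draws
$j\ge1$ with probability $2^{-j}$ and moves to $(x,a_j(x))$. Let $B$ be the set
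of states with $n=0$ and let $A$ be its complement. Then $p\equiv1$.

Given $\varepsilon$, choose $x$ with $a_j:=a_j(x)>2^j/\varepsilon(2^j)$ for all
$j$, and let $C$ be the set of states with first coordinate $x$. The $a_j$ are
unbounded, so almost every run in $C$ visits every state of $C$ infinitely often.
For a weight $g$, the bounded submartingale $g(S_t)$ converges almost surely.
Hence $g$ equals a constant $c$ on $C$.

Suppose that $c>0$ and that $W$ is a $g$-weighted Streett supermartingale with
rate $\varepsilon$. Put $w_n:=W(x,n)/c$. Condition~\eqref{eq:decrease} gives
$w_n\ge w_{n-1}+\varepsilon(w_n)$ for $n\ge1$. Thus $(w_n)_{n\ge0}$ is
increasing, and $w_n\ge n\,\varepsilon(w_n)$. If $w_{a_j}\le2^j$, then
$w_{a_j}\ge a_j\,\varepsilon(2^j)>2^j$, which is absurd. Therefore
$\PP W(x,-1)=c\sum_j2^{-j}w_{a_j}=\infty$, contradicting~\eqref{eq:decrease} at
$(x,-1)$. \qed
\end{proof}

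It follows that the schedule in Theorem~\ref{thm:series} cannot be fixed in
advance, even for countable chains, and that one cannot always take $I=S$.
Theorem~\ref{thm:timer} has neither restriction, because its reload map adapts to
each state separately.

\paragraph{Weights and invariants.}
The rules of~\cite[Theorem~3.7]{AGIR26} and~\cite{KMMS26} exhibit a set $J$ such
that almost every run that stays in $J$ satisfies $\Phi$. They certify at most
the probability of staying in $J$. Such a bound cannot always be exact, a
phenomenon observed for termination in~\cite{MS25}.

\begin{proposition}
\label{prop:inexact}
In Example~\ref{ex:walk}, let $\alpha>\frac12$ and $\mu=\delta_1$. If almost
every run that stays in $J$ satisfies $\Phi$, then
$\Prob_\mu(\forall t:S_t\in J)<\Prob_\mu(\Phi)$.
\end{proposition}

\begin{proof}
With probability $1-\beta>0$, the run stays in the positive integers and violates
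$\Phi$. So $J$ omits some positive integer $n$. The run that climbs from $1$ to
$n$ and then descends to $0$ has positive probability, satisfies $\Phi$, and does
not stay in $J$. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Value functions and discounting.}
The closest work is~\cite{ACGMR26}, from which we take the idea of reading
Streett supermartingales off value functions. Our reward is a variant of its
second design. Its first design assumes a uniform bound on an expected hitting
time that dominates $N$, so both designs fall under
Proposition~\ref{prop:bounded}(i). State-dependent discounting for
$\omega$-regular objectives, and its interpretation as a coin toss, appear
in~\cite{BWZP20,HPSSTW19}. For reachability, the functions $u_\gamma$ are
instances of the $\gamma$-scaled submartingales of~\cite{UHH17,TOUH21}. Xue and
Ong~\cite{XO26} use discounted values to obtain converse reach-avoid certificates
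when the threshold lies strictly below the true probability.

\paragraph{Complete certificates for termination.}
Progress conditions that weaken with the value of a supermartingale are due to
McIver et al.~\cite{MMKK18}, and the form we use is due to Kenyon-Roberts and
Ong~\cite{KO21,KR24}. We claim no novelty for the proof rule in the special case
of almost-sure termination. Summing a sparse sequence of vanishing
supermartingales is a technique of Mertens, Samuel-Cahn and Zamir~\cite{MSZ78},
which Majumdar and Sathiyanarayana~\cite{MS25} adapted to prove completeness on
countable spaces. Their summands are indexed by finite sets of states. Ours are
indexed by discount factors, and so need no structure on $S$. Labbadi et
al.~\cite{LMSS26} give a complete drift-and-variant rule for almost-sure
reachability on general spaces.

\paragraph{Complete certificates for $\omega$-regular properties.}
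Kura and Unno~\cite{KU26} prove that Definition~\ref{def:ssm} can be met exactly
when $\E_s[N]<\infty$ throughout the invariant, and they obtain completeness for
almost-sure satisfaction with distribution-valued certificates. The decomposition
of~\cite{AGIR26} gives real-valued certificates by splitting each pair into a
safety and a termination obligation. Kordabad et al.~\cite{KMMS26} use a
decomposition of this kind on continuous spaces. For almost-sure satisfaction,
our contribution is therefore the form of the certificate: one function per pair,
built from value functions. For quantitative
satisfaction~\cite{AGR25,HMSZ25,AGIR26,KMMS26}, Corollary~\ref{cor:complete} is
to our knowledge the first exact completeness theorem with finitely many
real-valued functions, even for countable chains.

\paragraph{Weights and timers.}
When $g=p$, dividing~\eqref{eq:decrease} and~\eqref{eq:nonincrease} by $g$ gives
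drift conditions on $W/g$ for the chain conditioned on $\Phi$, which is a Doob
$h$-transform. That transform is used for average-cost certificates
in~\cite{KMSS26}. Weights are also related to the quantitative loop invariants
and the zero-one law of McIver and Morgan~\cite{MM05}. The timed chain is a
probabilistic relative of the reloadable counters used to reduce fair termination
to termination~\cite{AO83}.

\section{Towards Exact Certification of Learned Policies}
\label{sec:conclusions}

We have shown that the value functions of one reward design determine a
certificate for the exact satisfaction probability of any policy, for any
$\omega$-regular specification and on any measurable state space.

\paragraph{On the remaining choices.}
The schedule, the invariant and the reload map are constructed rather than
assumed, and Lemma~\ref{lem:value} recovers the weight from the value functions.
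None of them needs to be trusted. A checker only verifies the inequalities of
Definition~\ref{def:wssm}.

\paragraph{Comparing the two certificates.}
Theorem~\ref{thm:series} keeps the state space, at the price of a possibly
unbounded function and a rate that depends on the system.
Theorem~\ref{thm:timer} adds a register, and in return has a fixed schedule, a
constant rate and a bounded function that is valid from all initial states at
once. By Proposition~\ref{prop:bounded}, one cannot in general have both the
original state space and a bounded function.

\paragraph{Towards synthesis.}
Our results concern the existence and the form of certificates. We give no
learning algorithm and report no experiments. Both constructions involve
infinitely many discount factors, so an implementation would have to represent
$V^\pi_\gamma(s)$ as a function of both $s$ and $\gamma$, in the spirit of
multi-horizon RL~\cite{FGBBL19}. Corollary~\ref{cor:approx} states an accuracy
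that suffices for almost-sure recurrence. For other pairs it still requires an
inequality at the unrewarded states, and we have no comparable tolerance for the
weight. Enforcing these two conditions during learning remains open.

\appendix

\section{Proofs}
\label{app:proofs}

\paragraph{Measurability and standard facts.}
Let $\mathcal F_t:=\sigma(S_0,\dots,S_t)$, and let $\theta_t$ be the shift that
deletes the first $t$ states of a run. For every nonnegative random variable $Y$,
the map $s\mapsto\E_s[Y]$ is measurable, and the Markov property
$\E_s[Y\circ\theta_t\mid\mathcal F_t]=\E_{S_t}[Y]$ holds. Hence the functions and
sets constructed above are measurable. We use three classical convergence
theorems (see, e.g.,~\cite{DMPS18}). A nonnegative supermartingale with finite
initial value converges almost surely to a finite limit. A bounded submartingale
converges almost surely and in $L^1$. For an event $E$ of the run space,
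$\Prob_s(E\mid\mathcal F_t)\to\one_E$ in $L^1$ (L\'evy's zero-one law).

\begin{proof}[Lemma~\ref{lem:sound}]
(a) Let $\sigma:=\tau_{\{g=0\}}$. The process $g(S_{t\wedge\sigma})$ is a
submartingale with values in $[0,1]$, so it converges to some $Y$ with
$\E_s[Y]\ge g(s)$. If $Y>0$, then $\sigma=\infty$. In that case $g(S_t)$ is a
positive sequence with a positive limit, and $G$ holds. Thus $Y\le\one_G$ almost
surely, and $\Prob_s(G)\ge g(s)$.

(b) Let $W$ be the certificate and $\varepsilon$ its rate. We first show that the
event $E:=G\cap\{N=\infty\}$ is null from every starting state $s$. Put
$c:=g\cdot\varepsilon(W/g)$ on $A\cap\{g>0\}$ and $c:=0$ elsewhere. Let
$\rho:=\sigma\wedge\tau_B$ and
\[
X_t:=W(S_{t\wedge\rho})+\sum_{j<t\wedge\rho}c(S_j).
\]
By~\eqref{eq:decrease} and~\eqref{eq:nonincrease}, $(X_t)$ is a nonnegative
supermartingale with $X_0=W(s)<\infty$. Hence $M:=\sup_tX_t$ is finite almost
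surely.

Consider a run in $E$ with $M<\infty$, and let $a:=\inf_tg(S_t)>0$. Since
$N=\infty$, the run never visits $B$ and visits $A$ infinitely often. In
particular $\rho=\infty$, so $W(S_t)\le M$ for all $t$. As $\varepsilon$ is
non-increasing, $c(S_t)\ge a\,\varepsilon(M/a)>0$ at every visit to $A$. Then
$X_t\to\infty$, a contradiction. So $\Prob_s(E)=0$ for all $s$.

A run in $G\setminus\Str(A,B)$ visits $A$ infinitely often and avoids $B$ from
some time $t$ on, so it belongs to $\theta_t^{-1}E$. By the Markov property,
$\Prob_s(\theta_t^{-1}E)=\E_s[\Prob_{S_t}(E)]=0$. A union bound over $t$
completes the proof. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:value}]
The $(n+1)$-th visit to $A$ before $\tau_B$ contributes $-(1-\gamma)\gamma^n$ to
the return, and no other step contributes. The return is therefore
$-(1-\gamma)\sum_{n<N}\gamma^n=\gamma^N-1$, also when $N=\infty$. As
$\gamma\uparrow1$, the variable $\gamma^N$ increases to $\one_{\{N<\infty\}}$.
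Monotone convergence gives the formula for $V^\pi_1$.

Since $\theta_1^{-1}\Phi=\Phi$, the Markov property gives $\PP p=p$. The event
$E_t:=\{N\circ\theta_t<\infty\}$ fails exactly when the run avoids $B$ from time
$t$ on and visits $A$ infinitely often. Hence $E_t$ decreases to $\Str(A,B)$. In
particular $\Phi\subseteq E_0$, which gives $p\le1+V^\pi_1$.

Finally, $1+V^\pi_1(S_t)=\Prob_s(E_t\mid\mathcal F_t)$. The $L^1$ distance from
this variable to $\Prob_s(\Str(A,B)\mid\mathcal F_t)$ is
$\Prob_s(E_t\setminus\Str(A,B))$, which tends to zero. By L\'evy's law,
$1+V^\pi_1(S_t)\to\one_{\Str(A,B)}$ in $L^1$. These variables lie in $[0,1]$, so
their product over the $m$ pairs converges to $\one_\Phi$ in $L^1$. Taking
expectations gives the last claim. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:drift}]
If $S_0\notin B$, then $N=\one_A(S_0)+N\circ\theta_1$. For $\gamma<1$, the two
identities for $u_\gamma(s)=\E_s[\gamma^N]$ follow from the Markov property. They
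extend to $\gamma=1$ by monotone convergence. In particular $\PP u_1=u_1$ outside
$B$, and there
\[
D_\gamma-\PP D_\gamma=\PP u_\gamma-u_\gamma .
\]
This equals $(\gamma^{-1}-1)u_\gamma$ on $A$ and $0$ outside $A\cup B$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:schedule}]
(a) The measure $\nu$ is a probability measure, $0\le D_\gamma\le1$, and
$D_\gamma\downarrow0$ pointwise. Hence $\int D_\gamma\,d\nu\to0$ as
$\gamma\uparrow1$. Since there are finitely many pairs, we can choose
$\gamma_k\in(\max\{\gamma_{k-1},1-2^{-k}\},1)$ inductively, starting from
$\gamma_0:=0$, so that the stated bounds hold.

For any such schedule, let $F$ be the set on which $\sum_kD_{\gamma_k}$ is finite
for every pair. Each sum has $\nu$-integral at most $1$, so $\nu(F)=1$. By the
definition of $\nu$, it follows that $\Prob_\mu(\forall t:S_t\in F)=1$. Let
$h(s):=\Prob_s(\forall t:S_t\in F)$ and $I:=\{h=1\}$. Then $I\subseteq F$, and
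$\mu(I)=1$ because $\int h\,d\mu=1$. The Markov property gives
$h=\one_F\,\PP h$. Thus $\PP h=1$ on $I$, and since $h\le1$, the set $I$ is
absorbing.

(b) A countable space with the discrete metric satisfies the second assumption,
so we treat that one. Let $C_1\subseteq C_2\subseteq\cdots$ be compact sets with
union $S$. The functions $\PP D_\gamma$ are continuous, and they decrease
pointwise to $0$ by dominated convergence. By Dini's theorem, they converge
uniformly on each $C_k$. We have $D_\gamma=0$ on $B$, and Lemma~\ref{lem:drift}
gives $D_\gamma-\PP D_\gamma=(1-\gamma)\one_A\,\PP u_\gamma$ outside $B$. Hence
$D_\gamma\le\PP D_\gamma+1-\gamma$ everywhere. We can therefore choose a schedule
with $D_{\gamma_k}\le2^{-k}$ on $C_k$ for every pair. Each state lies in all but
finitely many $C_k$, so the sums are finite on $S$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:timer}]
We claim that, almost surely, $K_t=0$ infinitely often if and only if $S_t\in A$
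infinitely often. One direction holds because $K_{t+1}=0$ implies $S_t\in A$.

For the other, condition on a run $(S_t)$ that visits $A$ infinitely often. The
$U_t$ are independent of this run. Hence, almost surely, for every $k\ge1$ there
are infinitely many $t$ with $S_t\in A$ and $U_t>\gamma_k$. If $K_t=0$ held only
finitely often, then $K_t$ would eventually equal a constant $k\ge1$. The next
such $t$ would give $K_{t+1}=0$, a contradiction. This proves the claim.

If $B$ is visited infinitely often, both Streett events hold. Otherwise,
$\Str(A,B)$ holds exactly when $A$ is visited finitely often, and
$\Str(\tilde A,\tilde B)$ holds exactly when $K_t=0$ finitely often. By the
claim, these conditions agree almost surely. \qed
\end{proof}

\end{document}
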